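# Sparse Regression with Gaussian Errors When Missing Blocks Depend on the Response: Inference without Overlap or Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multisource studies, the sources recorded for a subject often depend on that subject's response. We consider sparse linear regression with Gaussian errors and with sub-Gaussian, well-conditioned, but otherwise arbitrary covariates. There is a fixed number of missing patterns, each with probability bounded below, and the pattern depends on the response alone in an unknown way. No subject need be complete, and different patterns may occupy disjoint ranges of the response.

Let $\delta_n=\sqrt{s\log p/n}$. When $\delta_n$ is small and every source has sufficiently many variables, we show that all designs fall into three classes. If each source is observed in two groups that together observe every source, the minimax rate is $\delta_n$. If this fails but every two sources are observed together, the rate is $\delta_n\exp[\Theta\{\log(1/\delta_n)/\log\log(1/\delta_n)\}]$, provided there are at most $ne^{1/\delta_n}$ unsupervised samples. Otherwise the coefficients are not identified. Under stronger sparsity we construct confidence intervals for the first two classes. They have root-$n$ length in the first. In the second, root-$n$ length is impossible for some coefficient, however many unsupervised samples are available.

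## 1 Introduction

Blockwise missing data arise when several sources, such as imaging, genetics and laboratory tests, are combined and each subject contributes only some of them. The choice of sources is often related to the outcome. An expensive scan may be ordered only for severe cases, and another test only for mild ones. The resulting groups then differ systematically, and their response ranges may not overlap at all.

We consider the model
$$Y=\beta_0+X^\top\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }X,\tag{1.1}$$
where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries. The intercept, $\sigma$ and the law of $X$ are unknown. The covariates are partitioned into $S\ge2$ sources. Each subject has a group label $\xi\in\{1,\dots,R\}$, and Group $r$ misses the sources in a set $M_r$. We call $(M_1,\dots,M_R)$ the *design* and keep it fixed.

The data are independent. There are $n$ supervised samples, which record $\xi$, $Y$ and the sources outside $M_\xi$. There are also $N\ge0$ unsupervised samples, which omit $Y$. The missingness mechanism is
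$$P(\xi=r\mid X,Y)=\pi_r(Y),\tag{1.2}$$
where the $\pi_r$ are unknown measurable functions that may vanish on large sets. For supervised samples, this is missingness at random without positivity. For unsupervised samples, it is missingness not at random. Our goal is to determine, for every design, how accurately $\beta$ can be learned.

### 1.1 Related Works

Our starting point is Xue, Ma and Li (2021). Building on Xue and Qu (2021), they combine blockwise imputation with projected estimating equations and need no complete cases. Their theory assumes sparse imputation models and a label that depends only on always-observed covariates. Two of their three simulation settings instead assign groups according to the partly observed response. Their intervals fall short of nominal coverage there, and they leave such mechanisms to future work. Model (1.2) is the i.i.d. form of that mechanism.

For blocks missing completely at random, Yu et al. (2020) use pairwise moments, and Risebrow and Berrett (2026) obtain minimax rates. Song, Lin and Zhou (2024) and Long, Wu and Xia (2026) develop inference from available-case moments. Such moments are generally biased under (1.2). Inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) removes the bias only under positivity.

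Selection on the response has been studied extensively when complete cases exist. Approaches include semiparametric likelihood (Lawless, Kalbfleisch and Wild, 1999), pairwise conditional likelihood (Liang and Qin, 2000; Ning, Zhao and Liu, 2017) and truncated regression (Daskalakis et al., 2019). We know of no earlier result that dispenses at once with complete cases, positivity and a model for the covariates.

### 1.2 Main Contributions

Call a design

- **pairwise** if every two sources are observed together in some group;
- **complementary** if, for every source $l$, there are groups $r,r'$, possibly equal, with $l\notin M_r\cup M_{r'}$ and $M_r\cap M_{r'}=\emptyset$.

Complementary designs are pairwise. Under the conditions of Section 3, the minimax $\ell_2$ error is as follows, where $\Lambda(x)=\log(1/x)/\log\log(1/x)$.

| Design | Minimax error |
|---|---|
| Complementary | of order $\delta_n$ |
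| Pairwise but not complementary, with $N\le ne^{1/\delta_n}$ | between $\delta_ne^{c\Lambda(\delta_n)}$ and $\delta_ne^{C\Lambda(\delta_n)}$ |
| Not pairwise | bounded away from zero |

Thus arbitrary selection on the response costs at most a factor $\delta_n^{-o(1)}$ in any pairwise design, and it costs only a constant exactly when the design is complementary.

Two constructions give these results. The first is an exactly unbiased estimating equation that links two incomplete groups lying on disjoint response ranges. The second is an algebraic perturbation that nearly hides a coefficient from any family of groups whose missing sets intersect pairwise.

### 1.3 Notation

Positive constants $c,C$ depend only on the design and on the constants in (A1)–(A4) below, and may change from line to line. We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|_{L^q}$ for moment norms. The symbol $[x]_t$ denotes $x$ clipped to $[-t,t]$, coordinatewise for vectors.

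## 2 Parameter Estimation using Response Windows

The procedure uses only supervised samples. Its tuning parameters depend on $s$ and on the constants $B,\pi_0$ of Section 3. If there is a complete group, we list it twice, so that the two groups in the definition of complementarity can be taken distinct.

### 2.1 Matching on the Response

We first remove the unknown $\pi_r$ by hot-deck matching. Fix $L\ge1$ such that $P(|Y|>L)\le\pi_0/4$ throughout the model, and put $\theta=\pi_0/(8L)$. Divide $[-L,L]$ into $J=\lceil48BL(R+1)/\pi_0\rceil$ equal segments. Divide each segment into $\lceil n^{3/4}\rceil$ cells of equal length $h$. Split the supervised samples into three parts of size $n_1=\lfloor n/3\rfloor$.

1. Call a cell *$r$-rich* if at least $\theta n_1h$ Group $r$ responses from the first part fall in it.
2. Choose distinct, nonadjacent segments, one for each $r$, in which the $r$-rich cells have total length at least $\pi_0/(8BJ)$. These cells form the *window* $W_r$.
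3. Take $m=\lfloor\theta n_1/(8B)\rfloor$ responses from the second part. To each response lying in $W_r$, attach the observed covariates of the next unused Group $r$ subject of the third part whose response is in the same cell.

This produces $m$ *records*. If a step cannot be completed, we return zero. The records approximate *ideal records*, in which $(X,Y)$ follows (1.1), $Y$ is revealed, and the sources outside $M_r$ are revealed when $Y\in W_r$.

### 2.2 Construction of Estimating Equations and the Proposed Estimator

Let $f_y=f_y(X)$ be the conditional density of $Y$ at $y$. Put
$$Z_y=(1,y,X^\top)^\top,\qquad \omega=\sigma^{-2}(\beta_0,-1,\beta^\top)^\top,\qquad G=\sum_{a=\pm1}E(f_aZ_aZ_a^\top).$$
As in score matching (Hyvärinen, 2005), we use the identity
$$\partial_yf_y=f_yZ_y^\top\omega.\tag{2.1}$$

For a degree $k$ and $a=\pm1$, let $\kappa_{r,a}$ and $\dot\kappa_{r,a}$ be polynomials of degree at most $k$ on $W_r$, extended by zero, such that
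$$\int\kappa_{r,a}\phi=\phi(a),\qquad\int\dot\kappa_{r,a}\phi=\phi'(a)$$
for all polynomials $\phi$ of degree at most $k$. Polynomial extrapolation of this kind is classical; see Demanet and Townsend (2019) and, for truncated densities, Daskalakis et al. (2021).

A superscript $(l)$ selects the coordinates of source $l$, with the first two coordinates of $Z_y$ attached to source 1. For a trial value $w=(w_0,w_Y,w_X^\top)^\top$, the estimating function has blocks
$$\psi^{(l)}(w)=\sum_{a=\pm1}Z_a^{(l)}\rho_{l,a}(w),\tag{2.2}$$
with scalar residuals defined as follows.

**Pairwise designs.** Let Group $r(l,l')$ observe sources $l$ and $l'$. Set
$$\rho_{l,a}(w)=\sum_{l'=1}^S\kappa_{r(l,l'),a}(Y)\,Z_a^{(l')\top}w^{(l')}-\dot\kappa_{r(l,l),a}(Y).\tag{2.3}$$

**Complementary designs.** Let $r,r'$ be the two groups associated with source $l$. Let $t_r$ be the part of $X^\top w_X$ contributed by the sources in $M_r$, and define
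$$\ell_w(y)=\int_a^yZ_z^\top w\,dz,\qquad e_w(y,y')=\exp\{(y-a)t_r+(y'-a)t_{r'}\}.$$
Set
$$\rho_{l,a}(w)=e^{-\ell_w(Y)}\left\{\kappa_{r,a}(Y)\int\frac{\kappa_{r',a}(y')e_w(Y,y')}{y'-Y}\,dy'+\kappa_{r',a}(Y)\int\frac{\kappa_{r,a}(y)e_w(y,Y)}{y-Y}\,dy\right\},\tag{2.4}$$
where a term is zero when $Y$ is outside its window. This residual is computable. If $Y\in W_r$, the unobserved $t_r$ cancels from $e^{-\ell_w(Y)}e_w(Y,y')$, and $t_{r'}$ is observed because $M_r\cap M_{r'}=\emptyset$. The case $Y\in W_{r'}$ is symmetric.

We solve the equations by iterative hard thresholding (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014). Let $\Omega=\{w:\|w\|_2\le3B^3\}$, and let $\gamma_0,\gamma_1$ be as in Proposition 2 below. Starting from $w^0=0$, perform $T=\lceil C\log(1/\delta_n)\rceil$ steps
$$w^t=\operatorname{Proj}_\Omega\operatorname{HT}_{s'}\{w^{t-1}-\widehat F_t/\gamma_1\}.\tag{2.5}$$
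Here $\operatorname{HT}_{s'}$ keeps the $s'=\lceil Cs\rceil$ entries of largest magnitude. The vector $\widehat F_t$ is the coordinatewise median of means of $\psi(w^{t-1})$. It uses $\lfloor m/\{4(T-t+1)^2\}\rfloor$ fresh records, divided into $\lceil C(\log p+T-t)\rceil$ blocks. At most half of the records are used in total. The proposed estimator is
$$\widehat\omega=w^T,\qquad \widehat\beta=\widehat\omega_X/\max\{-\widehat\omega_Y,(2B^2)^{-1}\}.$$

### 2.3 Bias-Correction based on a Projected Equation

Following the debiasing idea of Zhang and Zhang (2014) and Javanmard and Montanari (2014), we project the equations onto a suitable direction. We find it by an approachability scheme (Blackwell, 1956), so no sparsity of an inverse matrix is needed.

Fix $j$, and let $g$ be the gradient of $w\mapsto-w_{X,j}/w_Y$ at $\widehat\omega$. Put $m'=\lfloor m/4\rfloor$ and $\eta=V^{-1}\sqrt{\log p/m'}$, with $V$ from Proposition 2. On $m'$ fresh records, starting from $A_0=0$, compute
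$$x_i=\sinh(A_{i-1}),\qquad v_i=-\frac{4\|g\|_2}{\gamma_0}\frac{x_i}{\|x_i\|_2},\qquad A_i=A_{i-1}+\big[\eta\{\nabla\psi_i(\widehat\omega)^\top v_i-g\}\big]_1.$$
Here $\sinh$ acts coordinatewise, and $v_i=0$ if $x_i=0$. Let $\widehat v$ be the average of the $v_i$. On another $m'$ records, define
$$\widetilde\beta_j=\widehat\beta_j-\frac1{m'}\sum_i\widehat v^\top\psi_i(\widehat\omega).\tag{2.6}$$

## 3 Theoretical Justifications

Fix $B\ge1$ and $\pi_0>0$. Let $\mathcal P$ consist of the distributions satisfying (1.1), (1.2) and the following conditions.

**(A1)** $P(\xi=r)\ge\pi_0$ for every $r$.

**(A2)** For every unit vector $v$, $E\exp\{(v^\top X)^2/B^2\}\le2$ and $\operatorname{Var}(v^\top X)\ge B^{-2}$.

**(A3)** $\|\beta\|_0\le s$, $|\beta_0|+\|\beta\|_2\le B$ and $B^{-1}\le\sigma\le B$.

Condition (A1) concerns only group sizes. It allows the label to be a deterministic function of $Y$.

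**Theorem 1.** *Suppose $\delta_n\le c$. For every distribution in $\mathcal P$, each of the following holds with probability at least $1-p^{-1}-Cn^{-1/4}$.*

*(a) For a complementary design, using (2.4) with a sufficiently large constant $k$,*
$$\|\widehat\beta-\beta\|_2\le C\delta_n.$$

*(b) For a pairwise design, using (2.3) with $k=\lceil3\Lambda(\delta_n)\rceil$,*
$$\|\widehat\beta-\beta\|_2\le\delta_ne^{C\Lambda(\delta_n)}.$$

For lower bounds, the class must be large enough.

**(A4)** $B$ is sufficiently large and $\pi_0$ is sufficiently small, in terms of the design only. Also $s\ge2S$, and every source has at least $sp^{c_0}$ variables for a fixed $c_0>0$.

**Theorem 2.** *Suppose (A4) holds, $p\ge C$ and $\delta_n\le c$. For every estimator based on all $n+N$ samples, there is a distribution in $\mathcal P$ under which, with probability at least $1/2$, its $\ell_2$ error is at least*

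*(a) $c\delta_n$, for every design and every $N$;*

*(b) $\delta_ne^{c\Lambda(\delta_n)}$, if the design is pairwise but not complementary and $N\le ne^{1/\delta_n}$;*

*(c) $1$, for every $N$, if the design is not pairwise.*

*These bounds hold even if the functions $\pi_r$ are known.*

Parts (a) and (c) follow from standard arguments. Part (b) shows that the extra factor in Theorem 1(b) is necessary, up to the constant in its exponent. That factor exceeds every power of $\log(1/\delta_n)$ as $\delta_n\to0$.

Every design with a complete group is complementary. So is the three-source design in which each source is missing, alone, from one group. More generally, suppose the groups observe all subsets of $q\ge2$ out of $S$ sources. This design is always pairwise, and it is complementary exactly when $2q\ge S+1$.

Complementarity is related to Assumption (A5) of Xue, Ma and Li (2021), which asks for two groups that together cover all covariates. Here such a pair is needed for each source, and both groups must observe that source.

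The upper bounds rest on two propositions, stated for distributions in $\mathcal P$.

**Proposition 1.** *With probability at least $1-Cn^{-1/4}$, the first part of the sample yields windows with lengths and mutual distances at least $c$, for which the following holds. Given that part, the law of the records is within total variation $Cn^{-1/4}$ of the law of $m$ independent ideal records.*

**Proposition 2.** *Let $F(w)=E\psi(w)$ for an ideal record with such windows. There are positive constants $\gamma_0,\gamma_1,C_0$ such that the following hold for $k\ge16L^2$, $V=C_0^k$ and $w\in\Omega$.*

*(i) The eigenvalues of $G$ lie in $[\gamma_0,\gamma_1]$.*

*(ii) $\|F(w)-G(w-\omega)\|_2$ is at most $Vk^{-k/2}$ under (2.3), and at most $Vk^{-k/2}\|w-\omega\|_2$ under (2.4).*

*(iii) For unit $v$, the variable $v^\top\psi(w)$ and its first and second derivatives in unit directions have $L^4$ norm at most $V$.*

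Part (ii) explains the two rates. Under (2.3), extrapolation creates a bias, so $k$ and the variance must grow. Under (2.4), $F(\omega)=0$ for every $k$. Extrapolation is then needed only to control the slope of the equation, and a constant degree suffices.

**Remark 1.** Some assumption on the errors beyond sub-Gaussian tails is necessary. Take any design without a complete group, with at least two variables per source. Let $\xi$ be uniform, and let the covariates and $\epsilon$ be independent and uniform on $[-1,1]$. Select one variable $U_l$ from each source and one further variable $D$. Add $(2S+3)\xi$ to $U_1$, and set $Y=\sum_lU_l+\epsilon$. Then $\xi$ is a function of $Y$. Now, within each group, subtract $D$ from one missing $U_l$. No observation changes, but the coefficient of $D$ changes from 0 to 1.

## 4 Confidence Intervals and Statistical Tests

Let $\widehat\varsigma$ be the larger of a fixed positive constant and the sample standard deviation of the summands in (2.6). Define
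$$\mathrm{CI}_j=\big[\widetilde\beta_j-z_{\alpha/2}\widehat\varsigma/\sqrt{m'},\ \widetilde\beta_j+z_{\alpha/2}\widehat\varsigma/\sqrt{m'}\big].$$
We reject $H_0:\beta_j=b_j$ when $b_j\notin\mathrm{CI}_j$.

**Theorem 3.** *Let $n,p\to\infty$. In each case below, uniformly over $\mathcal P$ and $j$, the coverage is at least $1-\alpha-o(1)$ and the length bound holds with probability tending to one.*

*(a) The design is complementary, (2.4) is used as in Theorem 1(a), and $s\log p=o(\sqrt n)$. The length is at most $Cz_{\alpha/2}n^{-1/2}$.*

*(b) The design is pairwise, (2.3) is used with $k=\lceil3\Lambda(1/n)\rceil$, and $s\log p\le n^{1/2-\nu}$ for a fixed $\nu>0$. The length is at most $z_{\alpha/2}n^{-1/2}e^{C\log n/\log\log n}$.*

**Theorem 4.** *Suppose (A4) holds, the design is pairwise but not complementary, and $\alpha<1/2$. There is a coordinate $j$ with the following property, for every $N$. Any interval for $\beta_j$ with coverage at least $1-\alpha-o(1)$ over $\mathcal P$ has length at least*
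$$n^{-1/2}e^{c\log n/\log\log n}$$
*with probability at least $1-2\alpha-o(1)$ under some member of $\mathcal P$.*

Hence, under (A4) and $s\log p=o(\sqrt n)$, uniformly valid root-$n$ intervals for all coefficients exist if and only if the design is complementary. Designs that are not pairwise are excluded by the example proving Theorem 2(c).

## 5 Discussion

With Gaussian errors, whether selection on the response changes the attainable rate is determined by the list of missing patterns. The criterion can therefore be checked before data are collected.

The results concern rates. The procedure splits the sample, its constants may be large, and we claim neither efficiency nor good small-sample performance. The constants in the exponents of Theorems 1(b) and 2(b) are not matched. Selection that depends jointly on the response and on high-dimensional covariates is not covered.

## Supplementary Material

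### S1 Proof of Proposition 1

The density $\bar f(y)=Ef_y$ satisfies $c\le\bar f\le B$ on $[-L,L]$. For a cell $I$, let $q_{r,I}=P(\xi=r,Y\in I)$. By Chernoff's bound, outside an event of probability $Ch^{-1}e^{-cnh}$, every $r$-rich cell has $q_{r,I}\ge\theta h/2$, and every cell with $q_{r,I}\ge2\theta h$ is $r$-rich.

The cells that are not $r$-rich carry Group $r$ probability at most $4\theta L=\pi_0/2$. The rich cells therefore carry at least $\pi_0/4$ and have total length at least $\pi_0/(4B)$. Segments failing the requirement of Step 2 account for at most half of this lower bound. Hence at least $J\pi_0/(16BL)\ge3(R+1)$ segments meet the requirement, and a greedy choice succeeds.

In a cell of $W_r$, the expected number of responses to be matched is at most $\theta n_1h/8$. The expected number of donors is at least $\theta n_1h/2$. Thus donors run out with probability at most $Ch^{-1}e^{-cnh}$, and we may suppose that their supply is infinite.

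The records are then i.i.d. By (1.2), the covariates attached to $y$ follow a mixture of the laws $P(X\in\cdot\mid Y=y')$ with $|y'-y|\le h$. For $|y|\le L$,
$$\Big\|\partial_y\sqrt{f_y/\bar f(y)}\Big\|_{L^2}^2=\frac{\operatorname{Var}(X^\top\beta\mid Y=y)}{4\sigma^4}\le C.$$
By convexity, the squared Hellinger distance from a record to an ideal record is at most $Ch^2$. The total variation for $m$ records is thus at most $C\sqrt m\,h\le Cn^{-1/4}$. ∎

In S2–S4 we condition on the windows and work with ideal records.

### S2 Proof of Proposition 2

*(i)* The upper bound follows from $f_a\le B$ and (A2). For unit $v$, put
$$Q=\sum_a(Z_a^\top v)^2=2v_Y^2+2(v_0+X^\top v_X)^2.$$
Condition (A2) gives $EQ\ge c$ and $EQ^2\le C$. By Cauchy–Schwarz, $E[Q1\{|X^\top\beta|\le t\}]\ge c/2$ for a large constant $t$. On this event $f_{\pm1}$ are bounded below, which proves the lower bound.

*Kernel bounds.* The Remez inequality (Borwein and Erdélyi, 1995) states that $\sup_{[-L,L]}|\phi|\le(8L/|E|)^k\sup_E|\phi|$ for polynomials of degree at most $k$ and measurable $E\subseteq[-L,L]$. On at least half of $W_r$, we have $|\phi|\le C\|\phi\|_{L^2(W_r)}$. Together with Markov's inequality for derivatives, this gives
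$$\sup_{[-L,L]}(|\phi|+|\phi'|)\le C^k\|\phi\|_{L^2(W_r)}.$$
The two kernels therefore have $L^2$ norm at most $C^k$. Applying the display to the kernels themselves bounds their suprema by $C^k$, with a larger $C$.

*(iii)* Residual (2.3) is affine in $w$, with bounded kernels as multipliers. Since the windows are bounded and separated, residual (2.4) is at most $C^k\exp\{C(|X^\top w_X|+|t_r|+|t_{r'}|)\}$ in magnitude. Each derivative in a unit direction adds a factor bounded by a sub-Gaussian variable. Hölder's inequality and (A2) give (iii).

*(ii)* For any scalar variable $A$, (A2) gives $\|E(Z_a^{(l)}A)\|_2\le C\|A\|_{L^2}$. With $d=w-\omega$, it therefore suffices to bound
$$\big\|E\{\rho_{l,a}(w)\mid X\}-f_aZ_a^\top d\big\|_{L^2}.$$

Fourier inversion gives $|\partial_y^if_y|\le C^i\sqrt{i!}$ for $i\ge1$, uniformly in $X$ and $y$. Taylor expansion at $a$ and the reproducing property yield
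$$|E\{\kappa_{r,a}(Y)\mid X\}-f_a|+|E\{\dot\kappa_{r,a}(Y)\mid X\}-f_aZ_a^\top\omega|\le C^kk^{-k/2},$$
where we used (2.1). This proves the claim for (2.3).

For (2.4), identity (2.1) gives $f_ye^{-\ell_w(y)}=f_ae^{-\ell_d(y)}$. Hence
$$E\{\rho_{l,a}(w)\mid X\}=\iint\kappa_{r,a}(y)\kappa_{r',a}(y')\Psi(y,y')\,dy\,dy',$$
where, writing $z_t=y+t(y'-y)$,
$$\Psi(y,y')=f_ae_w(y,y')\frac{e^{-\ell_d(y)}-e^{-\ell_d(y')}}{y'-y}=f_ae_w(y,y')\int_0^1Z_{z_t}^\top d\;e^{-\ell_d(z_t)}\,dt.$$
For each $X$, the function $\Psi$ is entire and $\Psi(a,a)=f_aZ_a^\top d$. Its supremum $\Psi^*$ on the complex polydisc of radius $\sqrt k$ about $(a,a)$ satisfies
$$\Psi^*\le C^k(\|d\|_2+|X^\top d_X|)\exp\{\sqrt k(|t_r|+|t_{r'}|+|X^\top d_X|)\}.$$
By (A2), $\|\Psi^*\|_{L^2}\le C^k\|d\|_2$. By Cauchy's estimates, the Taylor terms of total degree above $k$ sum, on $[-L,L]^2$, to at most
$$\Psi^*\sum_{i>k}(i+1)(2L/\sqrt k)^i\le\Psi^*C^kk^{-k/2}.$$
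The remaining terms integrate against the kernels to $\Psi(a,a)$. The kernel bounds complete the proof. ∎

### S3 Proof of Theorem 1

In both cases, Proposition 2 gives
$$\|F(w)-G(w-\omega)\|_2\le(\gamma_0/2)\|w-\omega\|_2+b.$$
Here $b=0$ in case (a), for a large constant $k$, and $b=Vk^{-k/2}$ in case (b). With $\vartheta=\gamma_0/\gamma_1$, it follows that
$$\|w-F(w)/\gamma_1-\omega\|_2\le(1-\vartheta/2)\|w-\omega\|_2+Cb.$$

Let $s_0=s+2$. For a vector $x$, let $I$ be the union of the support of $\omega$ and the coordinates kept by $\operatorname{HT}_{s'}(x)$. At most $s_0$ coordinates of $I$ are discarded. Each is no larger in magnitude than any of the at least $s'-s_0$ kept coordinates outside the support of $\omega$. Therefore
$$\|\operatorname{HT}_{s'}(x)-\omega\|_2\le\Big(1+\sqrt{s_0/(s'-s_0)}\Big)\|(x-\omega)_I\|_2.$$
Projection onto $\Omega$ preserves sparsity and does not increase the distance to $\omega$. For a large enough constant $s'/s$, we obtain
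$$\|w^t-\omega\|_2\le(1-\vartheta/4)\|w^{t-1}-\omega\|_2+Cb+C\sqrt s\,\|\widehat F_t-F(w^{t-1})\|_\infty.$$

Write $i=T-t$. For small $\delta_n$, every batch has more records than blocks. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give
$$\|\widehat F_t-F(w^{t-1})\|_\infty\le CV(i+1)\sqrt{(\log p+i)/n},$$
except with probability $2^{-i-1}/p$. Summing the recursion shows that, with probability at least $1-1/p$,
$$\|\widehat\omega-\omega\|_2\le C(b+V\delta_n).\tag{S.1}$$
The map $\widehat\omega\mapsto\widehat\beta$ is Lipschitz on $\Omega$ and sends $\omega$ to $\beta$. In case (a), $V$ is constant. In case (b), $k^{-k/2}\le\delta_n$ and $V\le e^{C\Lambda(\delta_n)}$. Proposition 1 transfers the bounds to the actual records. ∎

### S4 Proof of Theorem 3

In both cases $V=n^{o(1)}$, $b\le V/n$ and $V^3s\log p=o(\sqrt n)$. Condition on $\widehat\omega$ satisfying (S.1), and put $d=\widehat\omega-\omega$. Then $\|d\|_2\le CV\delta_n$, $\|d\|_0\le Cs$ and $\|g\|_2\le C$.

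Let $\dot F=\nabla F(\widehat\omega)$. Under (2.4), Proposition 2 gives $\|\dot F-G\|_{\rm op}\le\gamma_0/2+V\|d\|_2$. Under (2.3), $F$ is affine, and the same proposition gives $\|\dot F-G\|_{\rm op}\le2b$. Thus, for large $n$, $x^\top\dot Fx\ge\gamma_0\|x\|_2^2/4$ for all $x$.

Let $\zeta_i=\nabla\psi_i(\widehat\omega)^\top v_i-g$. Given the past, its mean is $\mu_i=\dot F^\top v_i-g$, and its coordinates have second moments at most $CV^2$. The choice of $v_i$ ensures $x_i^\top\mu_i\le0$.

For real $t$, we have $e^{[t]_1}\le1+t+2t^2$. Consequently, for every coordinate $q$,
$$E\big(e^{\pm[\eta\zeta_{iq}]_1}\mid\text{past}\big)\le1\pm\eta\mu_{iq}+C\eta^2V^2.\tag{S.2}$$
For $\Phi_i=\sum_q\cosh(A_{iq})$, this implies
$$E(\Phi_i\mid\text{past})\le(1+C\eta^2V^2)\Phi_{i-1}+\eta x_i^\top\mu_i.$$
Hence $E\Phi_{m'}\le p^C$. Inequality (S.2) also gives $E\exp\{\pm(A_{m'q}-\eta\sum_i\mu_{iq})\}\le p^C$. By Markov's inequality, both $\|A_{m'}\|_\infty$ and $\|A_{m'}-\eta\sum_i\mu_i\|_\infty$ are at most $C\log p$ with probability at least $1-1/p$. On this event,
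$$\|\dot F^\top\widehat v-g\|_\infty\le CV\sqrt{\log p/n},\qquad\|\widehat v\|_2\le C.$$

Taylor expansion at $\widehat\omega$ bounds the conditional bias of (2.6) by
$$|(g-\dot F^\top\widehat v)^\top d|+CV\|d\|_2^2+Cb\le CV^3s\log p/n=o(n^{-1/2}).$$

The summands in (2.6) are conditionally i.i.d., with $L^4$ norm at most $CV$. Let $\varsigma^2$ be their variance. Their sample variance is $\varsigma^2+O_P(V^2/\sqrt n)$. If $\varsigma\ge1/\log n$, the Berry–Esseen theorem gives coverage at least $1-\alpha-o(1)$. If $\varsigma<1/\log n$, Chebyshev's inequality and the floor on $\widehat\varsigma$ give coverage $1-o(1)$. Finally, $\widehat\varsigma\le CV$ with probability tending to one, which gives the lengths. Proposition 1 again transfers the result to the actual records. ∎

### S5 An Algebraic Lemma

Let $M_r$, $r\in\mathcal R$, be nonempty, pairwise intersecting subsets of a set of $q$ indices, with complements $O_r$. Let $\Pi_r$ be the subspace on which the coordinates in $M_r$ share a common value, denoted by $y$. A Laurent polynomial is *regular on $\Pi_r$* if its restriction is a polynomial in $y$, $1/y$ and the coordinates in $O_r$.

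**Lemma 1.** *There is a real Laurent polynomial $\mathcal K$, homogeneous of degree $-1$, that is regular on every $\Pi_r$ and satisfies $\mathcal K(\mathbf 1)=1$.*

For the sets $\{1,2\},\{1,3\},\{2,3\}$, one example is
$$\mathcal K(x)=\frac{2\sum_{i<j}x_ix_j-\sum_ix_i^2}{3x_1x_2x_3}.$$
On $x_1=x_2=y$ it equals $(4y-x_3)/(3y^2)$.

*Proof.* For one set, take $1/x_j$ with $j\in M_1$. Suppose $K$ works for $M_1,\dots,M_t$, and add a set $M$ with subspace $\Pi$.

For Laurent polynomials on $\Pi$, let $P_r$ substitute $y$ for every $x_j$ with $j\in M_r\setminus M$. These operators are commuting projections. Put
$$Q=\prod_{r\le t}(1-P_r)(K|_\Pi),\qquad K_0=K|_\Pi-Q.$$
Then $P_rQ=0$ for each $r$. Each $P_r(K|_\Pi)$ is regular, because $K$ is regular on $\Pi_r$, and further substitutions preserve regularity. Thus $K_0$ is regular on $\Pi$.

For $j\in M$ and a Laurent polynomial $A$ on $\Pi$, let $A^{[j]}$ be the extension obtained by writing $x_j$ in place of $y$. Choose $j_r\in M_r\cap M$. Since $P_rQ=0$, the extension $Q^{[j_r]}$ vanishes on $\Pi_r$.

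For an integer $e>t$, expand
$$(K_0+Q)^e=A_0+Q^tA_1,\qquad A_0=\sum_{i<t}\binom eiK_0^{e-i}Q^i,$$
and set
$$K'=K^e-A_1^{[j_1]}\prod_{r\le t}Q^{[j_r]}.$$
This Laurent polynomial is homogeneous of degree $-e$. It equals $K^e$ on each earlier subspace, and so equals 1 at $\mathbf 1$. On $\Pi$ it equals $A_0$. The pole orders of $A_0$ in the coordinates outside $M$ are bounded by some integer $D\ge t$ that does not depend on $e$. Take $e=qD+1$ and $\mathcal K=K'\prod_jx_j^D$. ∎

**Lemma 2.** *Let $W_r$, $r\in\mathcal R$, be fixed disjoint compact intervals. For every $k\ge1$ there is a polynomial $\chi(z)$ of degree at most $k+1$, with absolute coefficient sum at most $C^k$, that has the following property. On $\Pi_r$, for each $y\in W_r$, the difference $\chi-y$ is a polynomial in $z_{O_r}$ of degree at most $C$ whose coefficients are at most $Ce^{-c_1k}$ in magnitude. The constants do not depend on $k$.*

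*Proof.* For a polynomial $\phi$, define
$$\mathcal L\phi(z)=\frac1{2\pi i}\oint\phi(\zeta)\,\mathcal K(\zeta\mathbf 1-z)\,d\zeta$$
over a large circle. By homogeneity, $\mathcal K(\zeta\mathbf 1-z)=\sum_{t\ge0}h_t(z)\zeta^{-t-1}$. Here $h_0=1$, and $h_t$ is a homogeneous polynomial of degree $t$ whose absolute coefficient sum is at most $C^t$, by Cauchy's estimates. Thus $\mathcal L$ maps $\zeta^t$ to $h_t$, and $\mathcal L1=1$.

On $\Pi_r$, regularity and homogeneity give a finite expansion
$$\mathcal K(\zeta\mathbf 1-z)=\sum_{t=0}^{t_0}Q_{r,t}(z_{O_r}-y\mathbf 1)(\zeta-y)^{-t-1}$$
with fixed polynomials $Q_{r,t}$. Therefore
$$\mathcal L\phi|_{\Pi_r}=\sum_{t\le t_0}Q_{r,t}(z_{O_r}-y\mathbf 1)\,\phi^{(t)}(y)/t!.\tag{S.3}$$

Enclose the intervals in the interiors of disjoint closed discs centered on the real line. A function holomorphic near their union can be approximated there by polynomials of degree $k$ with error $Ce^{-c_1k}$; this is the Bernstein–Walsh theorem (Walsh, 1935). Approximate the indicators of all discs but one by real polynomials $\phi_r$, and define the last by $\sum_r\phi_r=1$.

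By Cauchy's estimates, $|\phi_{r'}^{(t)}|\le Ce^{-c_1k}$ on $W_r$ for $r'\ne r$ and $t\le t_0$. These polynomials are bounded on a fixed disc, so their absolute coefficient sums are at most $C^k$.

Choose $j(r)\in M_r$ and set $\chi=\sum_rz_{j(r)}\mathcal L\phi_r$. Since $\sum_r\mathcal L\phi_r=1$, on $\Pi_r$ we have
$$\chi-y=\sum_{r'\ne r}(z_{j(r')}-y)\mathcal L\phi_{r'}.$$
The claim follows from (S.3). ∎

### S6 Proofs of Theorems 2 and 4

**A packing.** Put $s_1=s-S+1$. Within any one source, take $s_1$ disjoint sets of $\lfloor p^{c_0}\rfloor$ coordinates. Consider vectors with one nonzero entry, equal to $\tau/\sqrt{s_1}$, in each set. The Gilbert–Varshamov bound gives a family $\mathcal B$ of such vectors with mutual distances at least $\tau$ and $\log|\mathcal B|\ge cs\log p$.

By Fano's inequality (Tsybakov, 2009), every estimator has error at least $\tau/2$ with probability at least $1/2$ under some member, provided all pairwise Kullback–Leibler divergences are at most a small multiple of $s\log p$.

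**Theorem 2(a).** Take $\pi_r\equiv1/R$, independent random signs as covariates, $\sigma=1$ and $\beta\in\mathcal B$. The unsupervised law does not depend on $\beta$, and the supervised divergences are at most $2n\tau^2$. Take $\tau=c\delta_n$.

**Theorem 2(c).** Place variables $U$ and $D$ in two sources that are never observed together, and take $\pi_r\equiv1/R$. Let $D,E,\epsilon$ and all remaining covariates be independent standard normal. Set $Y=E+\epsilon$ and $U=E\mp D$, so that $Y=U\pm D+\epsilon$. Both signs give the same observed law.

**Theorem 2(b).** We proceed in five steps.

*Step 1: a reference model.* Choose a source at which complementarity fails. We may assume that some group $r_0$ misses it. Indeed, if every group observes it, then all missing sets are nonempty and intersect pairwise, so complementarity fails at every source and we can choose another.

Call this source 1, and let $\mathcal R$ be the set of groups observing it. Their missing sets are nonempty, pairwise intersecting subsets of $\{2,\dots,S\}$. Put $q=S-1$ and $\gamma=(2q)^{-1/2}$.

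Let $D$ be the vector of source 1, and let $U=(U_2,\dots,U_S)$ contain one variable from each other source. Under $P_0$, let
$$Y\sim N(0,2),\qquad U\mid Y\sim N(\gamma Y\mathbf 1,I_q).$$
Let $D$ and the remaining covariates be independent random signs, independent of $(U,Y)$. Then $Y\mid X\sim N(\gamma\mathbf 1^\top U,1)$.

For a large constant $\lambda$ chosen below, assign a subject to Group $r\ne r_0$ when $Y\in W_r=[r\lambda,r\lambda+1]$. Assign all other subjects to Group $r_0$.

For a real $\Delta$, a function $h(u)$, $r\in\mathcal R$ and $y\in W_r$, define
$$L_r[h]=e^{\Delta y}E_0\{h(U)\mid U_{O_r},Y=y\},\qquad \bar L_r[h]=E_0\{e^{\Delta Y}h(U)\mid U_{O_r},Y\in W_r\}.$$
For $k\ge2$, we construct $h_\Delta$ with values in $[1/2,3/2]$ such that
$$|L_r[h_\Delta]-1|\le Ce_\Delta\,e^{C|\Delta|+\|U_{O_r}\|_1},\qquad e_\Delta=|\Delta|e^{-c_1k}+\Delta^2k^{Ck},\tag{S.4}$$
and, for a small constant $\eta_0$,
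$$\bar L_r[h_\Delta]=1\quad\text{whenever }|\Delta|\le\eta_0.\tag{S.5}$$
For $|\Delta|>\eta_0$, the choice $h_\Delta=1$ satisfies (S.4). In Steps 2 and 3, assume $|\Delta|\le\eta_0$.

*Step 2: approximate matching of the supervised laws.* Take $\chi$ from Lemma 2. Replace each power $z_j^t$ by $\gamma^{-t}\mathrm{He}_t(u_j)$, where $\mathrm{He}_t$ is the Hermite polynomial, and call the result $\Gamma(u)$. We have $E\,\mathrm{He}_t\{N(\mu,1)\}=\mu^t$ and $|\mathrm{He}_t(x)|\le C2^tt!\,e^{|x|/2}$. Hence, for $y\in W_r$,
$$\Gamma(u)^2\le k^{Ck}e^{\|u\|_1},\qquad |E_0(\Gamma\mid U_{O_r},Y=y)-y|\le Ce^{-c_1k}e^{\|U_{O_r}\|_1}.$$
The second bound uses the fact that the degree in $z_{O_r}$ in Lemma 2 does not grow with $k$.

Set $h^0=1-[\Delta\Gamma]_{\eta_0}$. Clipping changes $\Delta\Gamma$ by at most $\Delta^2\Gamma^2/\eta_0$, and $e^{\Delta y}(1-\Delta y)=1+O(\Delta^2)$ on the windows. Thus $h^0$ satisfies (S.4). Also $|L_r[h^0]-1|\le C_\lambda\eta_0$, where $C_\lambda$ does not depend on $\eta_0$ or $k$.

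*Step 3: exact matching of the unsupervised laws.* Let $I_r$ be the interval with center $\gamma r\lambda$ and radius $\gamma\lambda/3$. For a collection of functions $a=(a_r)_{r\in\mathcal R}$, put
$$h^a(u)=\sum_{r\in\mathcal R}a_r(u_{O_r})\prod_{j\in M_r}1\{u_j\in I_r\},\qquad(\mathcal Ta)_r=\bar L_r[h^a].$$
For $t\in\{0,1\}$, use the norm $\|a\|_{(t)}=\max_r\sup|a_r(u_{O_r})|e^{-t\|u_{O_r}\|_1}$.

Condition on $U_{O_r}$ and $Y=y\in W_r$. The $r$th term of $h^a$ has mean $a_r\{1-O(e^{-c\lambda^2})\}$. For $r'\ne r$, choose $j\in M_r\cap M_{r'}$. The variable $U_j$ is conditionally independent of the other coordinates, does not appear in $a_{r'}$, and lies in $I_{r'}$ with probability at most $Ce^{-c\lambda^2}$. Consequently
$$|E_0(h^a\mid U_{O_r},Y=y)-a_r|\le Ce^{C\lambda-c\lambda^2}\|a\|_{(t)}e^{t\|U_{O_r}\|_1},\tag{S.6}$$
with constants that do not depend on $\lambda$.

Choose $\lambda$ large and then $\eta_0$ small. By (S.6), $\mathcal T$ is within $1/2$ of the identity in both operator norms. The Neumann series solves $(\mathcal Ta)_r=1-\bar L_r[h^0]$, with
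$$\|a\|_{(0)}\le2C_\lambda\eta_0,\qquad\|a\|_{(1)}\le Ce_\Delta.$$
Set $h_\Delta=h^0+h^a$. It takes values in $[1/2,3/2]$ for small $\eta_0$. It satisfies (S.5) by construction and (S.4) by (S.6).

*Step 4: the alternatives.* For $b\in\mathcal B$, supported on source 1, put $\Delta=b^\top D$ and define
$$\frac{dP_b}{dP_0}=\frac{e^{\Delta Y}h_\Delta(U)}{\mathcal Z}.$$
Under $P_0$, the variable $\Delta$ is symmetric and sub-Gaussian with scale $\tau$, and its law is the same for all $b$. So the normalizer $\mathcal Z$ does not depend on $b$, and it lies in $[1/2,2]$ for small $\tau$.

Under $P_b$, we have $Y\mid X\sim N(\gamma\mathbf 1^\top U+b^\top D,1)$. Thus (1.1) and (A3) hold. Jensen's inequality gives $P_b(\xi=r)\ge P_0(\xi=r)/4$, which proves (A1).

The density $dP_b/dP_0$ has bounded $L^2(P_0)$ norm, so Cauchy–Schwarz gives the sub-Gaussian bound in (A2). The density is also at least $1/12$ on $\{|\Delta Y|\le1\}$, whose $P_0$-probability tends to one as $\tau\to0$. Under $P_0$, affine functions of $X$ have equivalent $L^4$ and $L^2$ norms. Hence $\operatorname{Var}_b(v^\top X)\ge\operatorname{Var}_0(v^\top X)/24$ for small $\tau$. Therefore $P_b\in\mathcal P$.

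*Step 5: divergences.* In a group that misses source 1, the vector $D$ is integrated out. Its supervised and unsupervised densities are thus the same for all $b$.

For $r\in\mathcal R$, these densities relative to $P_0$ are $L_r[h_\Delta]/\mathcal Z$ and $\bar L_r[h_\Delta]/\mathcal Z$. Both lie between $ce^{-C|\Delta|}$ and $Ce^{C|\Delta|}$. We bound the Kullback–Leibler divergence between $P_b$ and $P_{b'}$ by the chi-squared divergence. By (S.4), one supervised sample contributes at most
$$C\big(\tau e^{-c_1k}+\tau^2k^{Ck}\big)^2.\tag{S.7}$$
By (S.5), the unsupervised densities agree unless $|b^\top D|$ or $|b'^\top D|$ exceeds $\eta_0$. One unsupervised sample therefore contributes at most $Ce^{-c/\tau^2}$.

Take $k=\lfloor c_2\Lambda(\delta_n)\rfloor$ and $\tau=c_3\delta_ne^{c_1k}$. Then $\tau=\delta_n^{1-o(1)}$, and $k^{Ck}\le\delta_n^{-1/2}$ for small $c_2$. For small $\delta_n$, the total supervised divergence is at most $Cc_3^2s\log p$. Since $N\le ne^{1/\delta_n}$, the total unsupervised divergence is $o(n\delta_n^2)=o(s\log p)$. Fano's inequality with small $c_3$ proves (b). ∎

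**Theorem 4.** Use the same construction with the two vectors $b=\pm\tau e_j$, where $j$ belongs to source 1. Take
$$k=\lfloor c_2\log n/\log\log n\rfloor,\qquad\tau=n^{-1/2}e^{c_1k/2}.$$
Now $|\Delta|=\tau\le\eta_0$ for large $n$, so the two unsupervised laws are identical. For small $c_2$, (S.7) shows that the total supervised divergence tends to zero, and so does the total variation distance. An interval with the stated coverage therefore contains both $\tau$ and $-\tau$ with probability at least $1-2\alpha-o(1)$ under either law. Its length is then at least $2\tau$. ∎

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

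Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2019). Computationally and statistically efficient truncated regression. *COLT*.

Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. *COLT*.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Lawless, J. F., Kalbfleisch, J. D. and Wild, C. J. (1999). Semiparametric methods for response-selective and missing data problems in regression. *J. R. Stat. Soc. B* 61.

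Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.

Long, Y., Wu, S. and Xia, Y. (2026). High-dimensional assisted learning for vertically distributed data with blockwise missingness. arXiv:2608.16337.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.* 45.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Song, S., Lin, Y. and Zhou, Y. (2024). Semi-supervised inference for block-wise missing data without imputation. *J. Mach. Learn. Res.* 25.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

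Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.

Xue, F., Ma, R. and Li, H. (2021). Statistical inference for high-dimensional linear regression with blockwise missing data. arXiv:2106.03344.

Xue, F. and Qu, A. (2021). Integrating multisource block-wise missing data in model selection. *J. Amer. Statist. Assoc.* 116.

Yu, G., Li, Q., Shen, D. and Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. *J. Amer. Statist. Assoc.* 115.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
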